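# A short convergence proof for the nonautonomous Arrow–Hurwicz differential system

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit two theorems of Niederländer on the nonautonomous Arrow–Hurwicz differential system in real Hilbert spaces. Both assume a closed convex-concave limit bifunction that has a saddle point, and a gap function that is integrable in time at every point. The Cesàro average of each classical solution then converges weakly to a saddle point and, under a strict saddle inequality, so does the solution itself. We derive both results in a few lines from one differential inequality with no quadratic term. Our proof of the second result needs strictness at only one saddle point and repairs a step in the original argument.**

## I. Introduction

Given real Hilbert spaces $X$ and $Y$ and a family $(L_t)_{t\ge0}$ of continuously differentiable convex-concave bifunctions on $X\times Y$, we study the system

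$$\begin{cases}\dot x+\nabla_xL_t(x,\lambda)=0_X\\ \dot\lambda-\nabla_\lambda L_t(x,\lambda)=0_Y.\end{cases}\tag{NAH}$$

Solutions are understood in the classical sense, that is, as $\mathcal C^1$ curves defined on $[0,+\infty[$.

When $L_t$ is independent of $t$, this is the gradient method of Arrow and Hurwicz [1]. If a saddle point exists, its weak ergodic convergence follows from the theorem of Baillon and Brézis [2]. Convergence without averaging requires a further hypothesis, such as demipositivity; see Bruck [3] and Chbani and Riahi [4]. Attouch et al. [5] extended the ergodic theorem to time-dependent maximally monotone operators under an integrability condition.

Niederländer [6] gave a condition of this kind in terms of the bifunctions themselves. Let $L_\infty:X\times Y\to\mathbb R$ be closed and convex-concave, so that all the functions $L_\infty(\cdot,\eta)$ and $-L_\infty(\xi,\cdot)$ are convex and lower semi-continuous. Set

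$$\mathrm{GAP}_{L_t-L_\infty}(\xi,\eta)=\sup_{\mu\in Y}\,(L_t-L_\infty)(\xi,\mu)-\inf_{\nu\in X}\,(L_t-L_\infty)(\nu,\eta).$$

Suppose that the set $Z=S\times M$ of saddle points of $L_\infty$ is non-empty and that

$$\int_0^\infty\mathrm{GAP}_{L_\tau-L_\infty}(\xi,\eta)\,\mathrm d\tau<+\infty\quad\text{for all }(\xi,\eta)\in X\times Y.\tag{Γ}$$

By [6, Theorem III.1], the Cesàro average of every solution then converges weakly to a point of $Z$. Under an additional strictness condition, [6, Theorem IV.1] asserts the same for the solution itself.

The ergodic proofs in [5] and [6] show that the distance to each equilibrium converges, locate the weak cluster points of the averages, and invoke the Opial–Passty lemma [7], [8]. To locate the cluster points, [6] uses Jensen's inequality and weak lower semi-continuity, while [5] uses the maximal monotonicity of the limit operator.

In this note, we place one saddle point at the origin and use the norm only to show that $z=(x,\lambda)$ is bounded and $\langle\dot z,z\rangle$ is integrable. The quadratic part of the usual Lyapunov estimate can then be absorbed into the error term. For each $w=(\xi,\eta)$, what remains is

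$$L_\infty(x(t),\eta)-L_\infty(\xi,\lambda(t))\le\frac{\mathrm d}{\mathrm dt}\langle z(t),w\rangle+r_w(t)$$

with $r_w$ integrable. Both theorems are read off from this inequality, with no appeal to the Opial lemmas, Jensen's inequality or monotone operator theory. Beyond basic Hilbert space facts, we use only two elementary lemmas, both proved in the Appendix.

Two ideas are inherited from earlier work. Testing the averages against affine functions follows [5]. The orthogonality relation that identifies the limit also ends the usual proof of Opial's lemma; see Arakcheev and Bauschke [9, Theorem 2.2]. Here it comes directly from the differential inequality.

## II. Preliminary results

Write $H$ for the product Hilbert space $X\times Y$ and $\mathcal L^1$ for the integrable real functions on $[0,+\infty[$. A *cluster point* of a curve in $H$ is a weak limit along some sequence $t_n\to+\infty$. By weak sequential compactness, a bounded curve has a cluster point, and it converges weakly if it has only one. Affine functions are always taken to be continuous.

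For $y=(\nu,\mu)$ and $w=(\xi,\eta)$, we use the classical Nikaidô–Isoda function [10]

$$F(y,w)=L_\infty(\nu,\eta)-L_\infty(\xi,\mu).$$

It is convex and lower semi-continuous in $y$, and $F(y,w)=-F(w,y)$. The definition of a saddle point becomes

$$p\in Z\iff F(p,\cdot)\le0\iff F(\cdot,p)\ge0.\tag{1}$$

A translation of the variables preserves the form of (NAH) and condition (Γ). We may therefore take any given saddle point as the origin.

**Proposition II.1.** *Assume* (Γ) *and $0\in Z$. Then every solution $z=(x,\lambda)$ of* (NAH) *is bounded, and for each $w\in H$ there is $r_w\in\mathcal L^1$ such that*

$$F(z(t),w)\le\langle\dot z(t),w\rangle+r_w(t)\quad\text{for a.e. }t\ge0.\tag{2}$$

*Proof.* Let $w=(\xi,\eta)$ and $g_w(t)=\mathrm{GAP}_{L_t-L_\infty}(w)$. This function is non-negative, so $g_w\in\mathcal L^1$ by (Γ). Along (NAH), the gradient inequalities for $L_t$ read

$$\begin{aligned}\langle\dot x,x-\xi\rangle_X&\le L_t(\xi,\lambda)-L_t(x,\lambda),\\ \langle\dot\lambda,\lambda-\eta\rangle_Y&\le L_t(x,\lambda)-L_t(x,\eta).\end{aligned}$$

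Summing them and adding $F(z,w)$ to both sides, we find

$$\langle\dot z,z-w\rangle+F(z,w)\le(L_t-L_\infty)(\xi,\lambda)-(L_t-L_\infty)(x,\eta)\le g_w.\tag{3}$$

Since $F(z,0)\ge0$, the choice $w=0$ gives $\langle\dot z,z\rangle\le g_0$. By Lemma A.1 applied to $\|z\|^2/2$, the curve $z$ is bounded and $\langle\dot z,z\rangle\in\mathcal L^1$. Thus (3) is (2) with $r_w=g_w-\langle\dot z,z\rangle$. □

## III. Weak ergodic convergence

We first consider the Cesàro average

$$\bar z(t)=\frac1t\int_0^tz(\tau)\,\mathrm d\tau,\qquad t>0.$$

The following statement is [6, Theorem III.1].

**Theorem III.1.** *Let $L_\infty:X\times Y\to\mathbb R$ be closed and convex-concave with a non-empty set $Z$ of saddle points, and assume* (Γ). *For every solution $z$ of* (NAH), *there is $p\in Z$ such that $\bar z(t)\rightharpoonup p$ as $t\to+\infty$.*

*Proof.* Take $0\in Z$. Since $z$ is bounded, so is $\bar z$. Let $p$ be any cluster point of $\bar z$.

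For $w\in H$ and an affine function $\ell\le F(\cdot,w)$, integration of (2) gives

$$t\,\ell(\bar z(t))=\int_0^t\ell(z(\tau))\,\mathrm d\tau\le\langle z(t)-z(0),w\rangle+\|r_w\|_{\mathcal L^1}.\tag{4}$$

The right-hand side is bounded, so $\ell(p)\le0$. Taking the supremum over $\ell$ (Lemma A.2), we get $F(p,w)\le0$. As $w$ is arbitrary, $p\in Z$.

For $w\in Z$, (1) and (2) give $-\langle\dot z,w\rangle\le r_w$. The bounded function $\langle z,w\rangle$ therefore converges, by Lemma A.1. Its average $\langle\bar z,w\rangle$ has the same limit, whence

$$\lim_{t\to+\infty}\langle z(t),w\rangle=\langle p,w\rangle\quad\text{for all }w\in Z.\tag{5}$$

Any two cluster points $p,q$ of $\bar z$ thus lie in $Z$ and satisfy $p-q\perp Z$. Hence $\langle p-q,p\rangle=\langle p-q,q\rangle=0$, and $p=q$. □

*Remark III.2.* The bound in (4) does not depend on $\ell$. For $w\in Z$, it therefore also yields the rate $0\le F(\bar z(t),w)=\mathcal O(1/t)$ of [6, Remark III.2].

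*Remark III.3.* The argument of [5] tests the averages against the functions $\langle w^*,\cdot-w\rangle$, with $(w,w^*)$ in the graph of the limit operator. In our setting, these are the affine minorants of $F(\cdot,w)$ that vanish at $w$. That argument concludes by maximal monotonicity, which for the operator associated with $L_\infty$ is a theorem of Rockafellar [11]. Admitting all affine minorants makes this theorem unnecessary.

## IV. Weak convergence

To remove the averaging, we assume that the saddle inequality is strict at one point:

$$\exists(\hat x,\hat\lambda)\in Z\quad\forall(\xi,\eta)\notin Z,\qquad L_\infty(\hat x,\eta)<L_\infty(\xi,\hat\lambda).\tag{Σ₀}$$

Condition (Σ) of [6] asks for $L_\infty(\hat x,\eta)<L_\infty(\hat x,\hat\lambda)<L_\infty(\xi,\hat\lambda)$ at every saddle point, and so implies (Σ₀). The implication persists if its first inequality is imposed only for $\eta\notin M$ and its second only for $\xi\notin S$. On either reading, the next result contains [6, Theorem IV.1].

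**Theorem IV.1.** *In addition to the hypotheses of Theorem III.1, assume* (Σ₀). *Then every solution $z$ of* (NAH) *converges weakly to a point of $Z$ as $t\to+\infty$.*

*Proof.* Take $(\hat x,\hat\lambda)$ as the origin, so that $F(y,0)>0$ for $y\notin Z$. Let $\ell=\langle a,\cdot\rangle+b$ be an affine minorant of $F(\cdot,0)$ and put $u=\max\{\ell(z),0\}$. The function $u$ is bounded. It is also integrable, since $0\le u\le F(z,0)\le r_0$ by (1) and (2).

The function $F(\cdot,-a)$ has an affine minorant and $z$ is bounded, so $F(z,-a)\ge-K$ for some constant $K$. Now $u^2$ is of class $\mathcal C^1$, and (2) with $w=-a$ gives

$$\frac12\frac{\mathrm d}{\mathrm dt}u^2=u\,\langle\dot z,a\rangle\le Ku+u\,r_{-a}\in\mathcal L^1.$$

By Lemma A.1, $u$ has a limit, which must be zero because $u\in\mathcal L^1$.

Every cluster point $q$ of $z$ thus satisfies $\ell(q)\le0$ for all such $\ell$. By Lemma A.2, $F(q,0)\le0$, and so $q\in Z$. If $p$ denotes the weak limit of $\bar z$, then (5) gives $q-p\perp Z$. As before, $q=p$. □

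*Remark IV.2.* The proof of [6, Theorem IV.1] deduces from $F(z,w)\in\mathcal L^1$, for $w\in Z$, that this function tends to zero along a subsequence of a prescribed sequence of times. Integrability alone does not imply this. The estimate on $u^2$, an argument in the spirit of Barbălat's lemma [12], replaces that step. It uses (Γ) at the point $-a$, which need not lie in $Z$.

## V. An example

The proof of [6, Theorem IV.1] uses (Γ) only at saddle points. We show that this is not enough in infinite dimension.

*Example 1.* Let $X=\mathbb R$, let $Y=\ell^2$ with its standard basis $(e_k)_{k\ge0}$, and define $Ae_k=2^{-k}e_k$. The bifunction

$$L_\infty(\xi,\eta)=\big(\xi^2-\langle A\eta,\eta\rangle_Y\big)/2$$

is strictly convex-concave, with $Z=\{0\}$. Choose a smooth function $\theta:[0,+\infty[\,\to[0,\pi/2[$ that vanishes near each integer and satisfies $\cos^2\theta\in\mathcal L^1$. For $t\in[k,k+1]$, set

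$$\kappa=\cos^2\theta+2^{-k}\sin^2\theta,\qquad\rho(t)=\exp\Big(-\int_0^t\kappa(\tau)\,\mathrm d\tau\Big),$$

$$x=\rho\cos\theta>0,\qquad\lambda=(\rho\sin\theta)\,e_k.$$

Finally, let $b_t=(\dot\lambda(t)+A\lambda(t))/x(t)$ and

$$L_t(\xi,\eta)=L_\infty(\xi,\eta)+\xi\,\langle b_t,\eta\rangle_Y.$$

The second equation of (NAH) holds by the choice of $b_t$. The first follows on dividing the identity

$$x\dot x+\langle\dot\lambda,\lambda\rangle_Y=\rho\dot\rho=-x^2-\langle A\lambda,\lambda\rangle_Y$$

by $x$. At the unique saddle point, $\mathrm{GAP}_{L_t-L_\infty}(0,0)=0$ for all $t$. However, $\kappa\in\mathcal L^1$, so $(x(k),\lambda(k))=(\rho(k),0)$ has a non-zero limit. The solution therefore does not converge weakly to a saddle point.

## Appendix

Both auxiliary results are classical; see Abbas et al. [13] for a version of the first and Bauschke and Combettes [14] for the second.

**Lemma A.1.** *Let $\varphi\in\mathcal C^1([0,+\infty[;\mathbb R)$ be bounded from below, with $\dot\varphi\le r$ a.e. for some $r\in\mathcal L^1$. Then $\dot\varphi\in\mathcal L^1$. In particular, $\varphi$ is bounded and has a finite limit at $+\infty$.*

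*Proof.* The function $r-\dot\varphi$ is non-negative, and its integral over any interval $[0,t]$ is at most $\|r\|_{\mathcal L^1}+\varphi(0)-\inf\varphi$. Hence it is integrable, and so is $\dot\varphi$. □

**Lemma A.2.** *A convex lower semi-continuous function $f:H\to\mathbb R$ is the pointwise supremum of its affine minorants.*

*Proof.* Given $y\in H$ and $c<f(y)$, let $(y',c')$ be the projection of $(y,c)$ onto the epigraph of $f$. With $a=y-y'$ and $\delta=c'-c$, the projection inequality gives

$$\langle a,v-y'\rangle\le\delta\,(f(v)-c')\quad\text{for all }v\in H.$$

At $v=y$, this yields $0<\|a\|^2+\delta^2\le\delta\,(f(y)-c)$, so $\delta>0$. Thus $\ell=c'+\langle a,\cdot-y'\rangle/\delta$ is an affine minorant of $f$ with $\ell(y)\ge c'>c$. □
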